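\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\Kill}{Kill}

\begin{document}
\title{Invariance a Few Domains at a Time:\\ Sharp Bounds on What Additional Domains Give the Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial censoring trains a representation against a discriminator with one linear head for each observed domain. Deng et al.\ showed that this adversary becomes Bayes optimal as the number of domains grows. We determine how much the additional domains can help. Let $\Delta_j$ be the best advantage over chance on any $j$ of the $k$ observed domains, and let $p$ be the dimension of the discriminator's features.

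For $p+1\le j\le k$ we prove that $\Delta_k\le C_p(k/j)^{\lceil p/2\rceil}\Delta_j$, and we construct an example that attains this order for all such $j$ at once. The threshold $p+1$ is exact. In unrestricted dimension a different threshold appears: two populations can be almost perfectly separated using $k$ domains while looking arbitrarily alike on every $o(\sqrt k)$ of them, and the order $\sqrt k$ is optimal. Finally, for bounded densities and $2\le j\le p<k$, we show that the largest $\Delta_k$ compatible with $\Delta_j\le\eps$ has order $k^{\lceil p/2\rceil}\eps\log^{2\lceil(p+1-j)/2\rceil}(1/\eps)$ as $\eps\to0$.
\end{abstract}

\section{Introduction}

Suppose that a consortium of hospitals has trained an encoder whose output should not reveal where a patient was treated. To audit it, the hospitals form small groups, and each group trains a discriminator to guess which member supplied an encoded record. No group does noticeably better than chance. Could a discriminator trained by the entire consortium do much better? How large must the groups be to rule this out?

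These questions arise from the analysis of adversarial domain generalization by Deng et al.~\cite{deng}. Their discriminator has one linear head per domain, and for two domains its advantage is the $\mathcal H$-divergence. As more domains are drawn from a finite set of populations, each population acquires many heads, and in the limit the discriminator detects every difference between the feature distributions. Thus a new domain can strengthen the adversary even when it only repeats a population already seen. Their finite-$k$ bound controls the distance to this limit by counting grid cells along the Bayes decision boundary. It does not say how much can be gained between two finite numbers of domains.

\paragraph{Approach.}
We compare the adversary on all $k$ domains with the best adversary on any $j$ of them. Our examples hide the difference between two populations in the parity of several signs, spread over many length scales, so that it can be read well only at a point where enough heads tie. We then arrange $k$ heads to produce as many such points as possible. For the converse, we reassemble the full discriminator from smaller ones.

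\paragraph{Contributions.}
Section~\ref{sec:growth} gives the worst-case ratio between the advantages on $k$ and on $j$ domains, up to constants depending on the feature dimension $p$, throughout the range $p+1\le j\le k$. This is a Helly-type theorem: invariance on every $p+1$ domains controls invariance on all of them. Section~\ref{sec:free} shows that $p$ domains do not suffice, and finds the threshold $j\asymp\sqrt k$ that applies when the dimension is unrestricted. Section~\ref{sec:bounded} treats $j\le p$ under the boundedness assumption of~\cite{deng}, with a bound that is sharp in $k$ and in the logarithmic factor simultaneously. The matching examples are described in Section~\ref{sec:examples}. All proofs are in the Supplementary Section~\ref{sec:proofs}.

\paragraph{Related Work.}
Many analyses of multi-domain adversarial training use pairwise $\mathcal H$-divergences \cite{bendavid,zhao,sicilia}, which is our case $j=2$. The number of domains or samples needed for accurate \emph{prediction} is a separate question, studied in~\cite{dhs,dgh}. Ravfogel et al.~\cite{ravfogel} observed that a multiclass linear model can leak an attribute that is guarded against binary ones.

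Three earlier results are especially close to ours. Zaitsev~\cite{zaitsev} constructed planar distributions whose one-dimensional projections are all arbitrarily close, although their distribution functions differ by $1/2$. This is essentially the case $(j,k,p)=(2,3,2)$ of Theorem~\ref{thm:free}(b); see~\cite{bobkov} for the contrasting behavior of transport distances. Wang and Sun~\cite{wangsun} showed that a maximum of affine functions on $\bR^p$ is a linear combination of maxima of at most $p+1$ affine functions, the algebraic counterpart of our threshold $p+1$. Approximate inclusion--exclusion~\cite{ln,kls} has a square-root threshold for a single intersection of events. Theorem~\ref{thm:free} finds the same threshold for a whole partition, and its example defeats arbitrary new heads as well as subsets of the original ones. To our knowledge, the sharp dependence on both $j$ and $k$ has not been determined before.

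We borrow several tools. Lemma~\ref{lem:cut} and its two-stage use follow the random sampling method behind shallow cuttings~\cite{cs,cf,mat92}. The sign distribution in our orthant example is the dual polynomial of Bogdanov et al.~\cite{bmtw}. Damping by a polynomial of degree about $\sqrt k$ is familiar from~\cite{bek}, and hard instances spread over geometric scales from~\cite{sherstov}. The area computed in Section~\ref{sec:pfbounded} appears in~\cite{passare}.

\section{Formal setup}

Let $\mathcal D_1,\dots,\mathcal D_k$ be the seen domains, and write $[k]=\{1,\dots,k\}$. In~\cite{deng} they are drawn independently from a distribution $\mu$ on $N$ populations, so repetitions are allowed. Our upper bounds hold for every list of domains. Positive constants $c_p,C_p$ depend only on their subscript and may change from line to line. Throughout,
\[
q=\lceil p/2\rceil .
\]

\paragraph{Discriminator.}
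An input $x$ passes through an encoder $\phi$ and a feature map $\zeta\in\Upsilon$, giving $z=\zeta(\phi(x))\in\bR^p$. Let $P_i$ be the law of $z$ in domain $i$. As in~\cite{deng}, we assume that $P_i$ has a density $\rho_i$. A discriminator for a nonempty set $S\subseteq[k]$ assigns to each $i\in S$ an affine \emph{head} $\ell_i(z)=w_i^\top z+b_i$, and guesses $i$ on the \emph{cell}
\[
V_i=\{z:\ell_i(z)>\ell_{i'}(z)\text{ for all }i'\in S\setminus\{i\}\}.
\]
We take the heads to be distinct, so the cells partition $\bR^p$ up to a null set. Nothing is lost, since breaking ties at random between identical heads gives a mixture of such discriminators.

\paragraph{Loss function.}
Define
\[
\adv(S,\ell)=\sum_{i\in S}P_i(V_i)-1=\sum_{i\in S}(P_i-P_1)(V_i),
\qquad
\Delta_j=\max_{|S|=j}\sup_\ell\adv(S,\ell).
\]
One can always add a head whose cell is empty, so
\[
0=\Delta_1\le\Delta_2\le\dots\le\Delta_k\le\Delta_\infty:=\int\max_i\rho_i-1 .
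\]
For fixed $\zeta$, the optimized adversarial loss of~\cite{deng} is $1+\Delta_k$. Once all populations have appeared, $1+\Delta_\infty$ is the limit in \cite[Theorem 3.1]{deng}. At the other end, $\Delta_2$ is the largest pairwise $\mathcal H$-divergence for halfspaces.

\begin{remark}
Our upper bounds are uniform in $\zeta$, so they persist when every $\Delta$ is replaced by its supremum over $\Upsilon$. Our examples take $\phi$ and $\zeta$ to be the identity and use two populations $P_+,P_-$ with bounded, compactly supported, a.e.\ continuous densities. In each example the upper bound on $\Delta_j$ holds for any list of copies of $P_\pm$. The examples therefore also apply to random domains: if $\mu$ is uniform on the two populations, then $3k$ draws contain $k$ copies of each with probability at least $1-2e^{-k/6}$.
\end{remark}

\section{Theoretical Results}

\subsection{Growth with the number of domains}\label{sec:growth}

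Our first result needs no assumption beyond the existence of densities.

\begin{theorem}\label{thm:growth}
Let $k\ge p+1$.

\textup{(a)} For any $k$ domains and every $j$ with $p+1\le j\le k$,
\[
\Delta_k\le C_p\,(k/j)^{q}\,\Delta_j .
\]

\textup{(b)} There are $k$ domains, each a copy of one of two populations, such that
\[
c_p\,(j/k)^{q}\le\Delta_j\le C_p\,(j/k)^{q}\qquad\text{for all }p+1\le j\le k .
\]
\end{theorem}

Beyond $p+1$ domains, doubling their number thus gains at most a constant factor. For $p\le2$ the growth is at most linear, whereas for $p\ge3$ there can be increasing returns. Part (a) also limits the speed of convergence in \cite[Theorem 3.1]{deng} on every instance: if $\Delta_j\le\eps$ for some $j\ge p+1$, then $\Delta_k\ge\Delta_\infty/2$ requires $k\ge c_pj(\Delta_\infty/\eps)^{1/q}$.

The proof of (a) cuts the feature space into about $(k/j)^q$ simplices, in each of which about $j$ heads compete. A simplex can be fenced off using $p+1$ further domains, so each contributes $O(\Delta_j)$ on average.

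\begin{remark}
Bounding the densities does not improve (a). Mixing both populations in (b) with the uniform law on $[0,1]^p$ multiplies every $\Delta_j$ by the same factor, and it can bring both densities into $[1/2,3/2]$ on the cube.
\end{remark}

\subsection{Dimension-free bounds}\label{sec:free}

When the feature space is large, groups of $p+1$ domains may not exist. We next ask how large $\Delta_k$ can be when $\Delta_j$ is arbitrarily small. Let $s_1,s_2,\dots$ be independent uniform signs.

\begin{theorem}\label{thm:free}
Let $2\le j<k$.

\textup{(a)} In any dimension, if the domains are copies of at most $N\ge2$ populations, then
\[
\Delta_k\le2(N-1)\Delta_\infty\exp\Big(-\frac{(j-\sqrt k)_+^2}{2k}\Big)+8k^j\Delta_j .
\]

\textup{(b)} For every $p\ge k-1$ and $\eps>0$ there are $k$ domains, copies of two populations, with
\[
\Delta_\infty=1,\qquad\Delta_j\le\eps,\qquad\Delta_k\ge\bP(|s_1+\dots+s_{k-1}|\ge j).
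\]
\end{theorem}

For two populations, the largest advantage that survives as $\Delta_j\to0$ is therefore $1-o(1)$ when $j=o(\sqrt k)$. When $\sqrt k\ll j\ll k$, both bounds are $\exp(-(1+o(1))j^2/2k)$, by the usual estimates for binomial tails.

Taking $k=j+1$ in (b) shows that, for each $2\le j\le p$, one more domain can raise the advantage from an arbitrarily small value to $2^{1-j}$. Hence the condition $j\ge p+1$ in Theorem~\ref{thm:growth} cannot be relaxed.

\subsection{Bounded densities}\label{sec:bounded}

The densities in Theorem~\ref{thm:free}(b) grow as $\eps\to0$. The following condition, which is implied by \cite[Assumption 3.2]{deng}, prevents this.

\begin{assumption}[Boundedness]\label{as:b}
For all $i$ and $\eps>0$, we have $\rho_i\le B_\rho$ and $P_i(\|z\|_2\ge B(\eps))\le\eps$.
\end{assumption}

\begin{theorem}\label{thm:bounded}
Let $d=\min\{p,k-1\}$, let $2\le j\le d$, and put $\alpha=2\lceil(d+1-j)/2\rceil$.

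\textup{(a)} Under Assumption~\ref{as:b}, if $\Delta_j\le\eps$ with $0<\eps\le1/2$, then
\[
\Delta_k\le C_p\,k^q\,\eps\,\log^\alpha\Big(\frac{3B_\rho(2B(\eps))^p}{\eps}\Big).
\]

\textup{(b)} For every $0<\eps<\eps_0(k,p)$ there are $k$ domains, copies of two populations on $[0,1]^p$ with densities in $[1/2,3/2]$, such that
\[
\Delta_j\le\eps,\qquad\Delta_k\ge c_p\,k^q\,\eps\,\log^\alpha(1/\eps).
\]
\end{theorem}

The exponent $\alpha$ is always even. In the upper bound this is because we trade a product of three signs for a single sign, at the cost of two logarithms. In the lower bound it comes from the oddness of the sign function.

\section{Examples}\label{sec:examples}

\paragraph{A parity spread over scales.}
For integers $d,L\ge1$, let $U_1,\dots,U_d$ be independent and uniform on $[0,L]$, independent of the signs. Define a signed measure $\gamma_L^d$ on $\bR^d$ by
\[
\int F\,d\gamma_L^d=\bE\big[s_1\cdots s_d\,F(s_1e^{-U_1},\dots,s_de^{-U_d})\big].
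\]
Its density is $\prod_i(2Lt_i)^{-1}$ on $\{e^{-L}\le|t_i|\le1\text{ for all }i\}$. It has total mass $0$ and total variation $1$. The $d$ coordinate halfspaces read the parity perfectly, but no smaller family of halfspaces comes close.

\begin{lemma}\label{lem:parity}
Let $1\le m\le d$, let $h_r(t)=a_{r0}+\sum_{i=1}^da_{ri}t_i$ be nonzero affine functions for $r\in[m]$, and put $H=\prod_r\sgn h_r$.

\textup{(i)} $|\int H\,d\gamma_L^d|\le C_dL^{-2\lceil(d-m)/2\rceil}$.

\textup{(ii)} If some $i\ge1$ satisfies $|a_{ri}|\le\delta e^{-L}\max_l|a_{rl}|$ for every $r$, then $|\int H\,d\gamma_L^d|\le C_d\delta$.
\end{lemma}

\paragraph{One orthant.}
For Theorem~\ref{thm:free}(b), take $d=k-1$. Let $\chi_I(s)=\prod_{i\in I}s_i$, and let $\mathcal I$ consist of the subsets of $[d]$ of size at most $(d-j)/2$. Following~\cite{bmtw}, put
\begin{equation}\label{eq:w}
w=\frac{\chi_{[d]}}{|\mathcal I|}\Big(\sum_{I\in\mathcal I}\chi_I\Big)^2 .
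\end{equation}
The population $P_\pm$ is the law of $(s_ie^{-U_i})_{i\le d}$ when the sign vector $s$ is drawn with probability $2^{-d}(|w(s)|\pm w(s))$, independently of $U$.

\paragraph{Many vertices.}
For Theorems~\ref{thm:growth}(b) and~\ref{thm:bounded}(b), we use the heads
\begin{equation}\label{eq:heads}
\ell_i(z)=\beta_i-\big(i^{p+1}+z_1i+z_2i^2+\dots+z_pi^p\big),\qquad i\in[k],
\end{equation}
with small generic offsets $\beta_i$. This is the classical cyclic polytope construction, and it has order $k^q$ points at which $p+1$ cells meet. We place a tiny affine copy of $\gamma_L^p$ at order $k^q$ of these points. The full discriminator gains a constant from every copy. The difficulty is that many of the points are coplanar, so a few halfspaces can cut many copies. A sunflower argument shows that they still gain a non-negligible amount from only boundedly many.

\begin{lemma}\label{lem:many}
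Let $k\ge p+1$. There are heads with cells $V_1,\dots,V_k$, a number $W\ge c_pk^q$, and a constant $K=K(k,p)$ with the following property. For every sufficiently large integer $L$ there is a signed measure $\gamma$ on $[0,1]^p$, of total mass $0$ and total variation $W$, whose density is a.e.\ continuous and bounded in absolute value by $Ke^{3pL}$, such that:

\textup{(i)} $\sum_i(-1)^i\gamma(V_i)\ge c_pW$;

\textup{(ii)} $|\int\prod_{r=1}^m\sgn h_r\,d\gamma|\le C_pL^{-2\lceil(p-m)/2\rceil}$ for all $1\le m\le p$ and all nonzero affine $h_1,\dots,h_m$.
\end{lemma}

\section{Discussion}

The limit theorem of~\cite{deng} shows that additional domains eventually make a linear last layer as strong as any classifier on the same features. The bounds above show how quickly this can happen, and when an audit on small groups of domains is enough.

Our results concern population quantities and the zero--one loss. We have not optimized the dependence of the constants on $p$, the coefficient $8k^j$, or the dependence on $N$ in Theorem~\ref{thm:free}. Theorem~\ref{thm:bounded} is sharp when $\eps$ is small in terms of $k$. It remains open to find the worst case for bounded densities when $k$ grows with $1/\eps$ at a prescribed rate.

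\appendix
\section{Supplementary: Proofs}\label{sec:proofs}

\subsection{Heads and halfspaces}

Define
\[
D_m=\max_{a,b\in[k]}\ \sup_{h_1,\dots,h_m}\Big|\int\prod_{r=1}^m\sgn h_r\,d(P_a-P_b)\Big|,
\]
where the $h_r$ are nonzero affine functions. Constants are allowed, so $D_m$ is nondecreasing in $m$.

\begin{lemma}\label{lem:basic}
\textup{(i)} If $|S|=s$, then $|\adv(S,\ell)|\le s\Delta_s$.

\textup{(ii)} If $V$ is an intersection of $m$ halfspaces, then $|P_a(V)-P_b(V)|\le D_m$. If $T$ is a simplex in $\bR^p$, then $|P_a(T)-P_b(T)|\le2^{p+1}D_p$.

\textup{(iii)} For $2\le j\le k$, we have $\Delta_j\le jD_{j-1}$ and $D_{j-1}\le j2^{j-1}\Delta_j$.
\end{lemma}

\begin{proof}
(i) The advantages of the $s$ cyclic reassignments of the heads sum to zero, and each is at most $\Delta_s$.

(ii) Expand $1_V=2^{-m}\prod_r(1+\sgn h_r)$, which holds a.e. The $p+1$ halfspaces $H_r$ defining a simplex satisfy $\prod_r(1-1_{H_r})=0$. Expanding this product writes $1_T$ as a signed sum of fewer than $2^{p+1}$ indicators of intersections of at most $p$ halfspaces.

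(iii) The first bound follows from (ii). For the second, let $V=\{h_1>0,\dots,h_{j-1}>0\}$, and rescale the $h_r$ to be distinct. Choose $S\ni a,b$ of size $j$. Write $x_i=P_i(V)$, and let $\bar x$ be the mean of the $x_i$ over $S$. Give the head $0$ to some $i\in S$, and give $-h_1,\dots,-h_{j-1}$ to the other members in random order. The expected advantage is
\[
x_i+\sum_{i'\in S\setminus\{i\}}\frac{1-x_{i'}}{j-1}-1=\frac j{j-1}(x_i-\bar x).
\]
Thus every $x_i-\bar x$ is at most $\Delta_j$. These differences sum to zero, so $|x_a-x_b|\le j\Delta_j$. A product of $j-1$ signs is a signed sum of $2^{j-1}$ indicators of such sets $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}(a)}

We use two standard facts about polytopes~\cite{mat02}. By the upper bound theorem, a $(p+1)$-polytope with $n$ facets has at most $C_pn^q$ vertices. Also, every $p$-polytope has a \emph{bottom-vertex triangulation}: for each complete flag of faces $G_0\subset\dots\subset G_p$, take the convex hull of the lexicographically least points of $G_0,\dots,G_p$, and keep it if it is $p$-dimensional.

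Fix a simplex $T_0\subset\bR^p$, heads $\ell_1,\dots,\ell_m$, and a constant $\ell_0$ strictly below all of them on $T_0$. Consider the graphs of $\ell_0,\dots,\ell_m$ and the vertical hyperplanes through the facets of $T_0$. Call the heads \emph{generic} if no $p+2$ of these hyperplanes in $\bR^{p+1}$ have a common point. An arbitrarily small change of the offsets achieves this.

\begin{lemma}\label{lem:cut}
For generic heads and $1/m\le\theta\le1$, there is a tiling of $T_0$ by simplices $T$ such that
\[
\sum_Te^{\theta n_T/2}\le C_p(\theta m)^q,
\]
where $n_T$ is the number of cells of $\ell_1,\dots,\ell_m$ that meet $T$. For $\theta=1$, the tiling can be chosen with every $n_T=1$.
\end{lemma}

\begin{proof}
For $R\subseteq[m]$, let
\[
Q_R=\{(z,y):z\in T_0,\ y\ge\ell_i(z)\text{ for all }i\in R\cup\{0\}\}.
\]
Let $\mathcal T(R)$ consist of the simplices in the bottom-vertex triangulations of the nonvertical facets of $Q_R$. Their projections tile $T_0$. The polyhedron $Q_R$ is simple, so each vertex lies in $(p+1)!$ complete flags. Capping $Q_R$ from above and applying the upper bound theorem gives $|\mathcal T(R)|\le C_p(|R|+1)^q$.

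Suppose that $\hat T\in\mathcal T(R_0)$ for some $R_0$. Let $\Def(\hat T)$ be the set of heads in $[m]$ whose graphs contain a vertex of $\hat T$, so that $|\Def(\hat T)|\le(p+1)^2$. Let $\Kill(\hat T)$ be the set of heads whose graphs pass strictly above a vertex of $\hat T$. We claim that
\begin{equation}\label{eq:local}
\hat T\in\mathcal T(R)\iff\Def(\hat T)\subseteq R\ \text{ and }\ \Kill(\hat T)\cap R=\emptyset .
\end{equation}
The forward implication holds because a vertex of $Q_R$ satisfies all its constraints, and by genericity lies on no hyperplane other than the $p+1$ that define it. For the converse, let $G_0\subset\dots\subset G_p$ be a flag of $Q_{R_0}$ producing $\hat T$, and let $v_s$ be the least point of $G_s$. Under the stated conditions, $Q_R$ and $Q_{R_0}$ agree near each $v_s$. Hence the sets $Q_R\cap\operatorname{aff}G_s$ form a flag of $Q_R$, and $v_s$ is locally least in the $s$th set. A locally least point of a convex set is globally least, so this flag also produces $\hat T$.

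Include each head in $R$ independently with probability $\theta$. By~\eqref{eq:local}, $\hat T$ occurs with probability $\theta^{|\Def(\hat T)|}(1-\theta)^{|\Kill(\hat T)|}$. Since $(1-\theta)e^{\theta/2}\le1-\theta/2$, comparison with sampling at rate $\theta/2$ gives
\[
\bE_\theta\sum_{\hat T\in\mathcal T(R)}e^{\theta|\Kill(\hat T)|/2}
\le2^{(p+1)^2}\,\bE_{\theta/2}|\mathcal T(R)|\le C_p(\theta m)^q .
\]
Choose $R$ for which the sum is at most its expectation. If $\hat T$ lies on the graph of $\ell_i$ and projects to $T$, then all heads outside $\Kill(\hat T)$ are at most $\ell_i$ on $T$. Thus $n_T\le|\Kill(\hat T)|+1$. When $\theta=1$, every $\Kill(\hat T)$ is empty.
\end{proof}

Define the localized advantage
\[
\Gamma_m=\sup\sum_{i\in S}(P_i-P_1)(V_i\cap T_0),
\]
where the supremum runs over simplices $T_0$, sets $S$ of size $m$, and heads. It is nonnegative and nondecreasing in $m$. Letting $T_0$ exhaust $\bR^p$ gives $\Delta_m\le\Gamma_m$. By dominated convergence, generic heads suffice in the supremum. For such heads, Lemma~\ref{lem:cut} bounds the displayed sum by $\sum_T\Gamma_{n_T}$.

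Let $1\le j\le m\le k$ and $t=m/j$. First take $\theta=\min\{1,At/j\}$, where $A\ge1$ is large in terms of $p$. The tiling has at most $C_p(At^2)^q$ simplices. Each has $n_T\le j$, because either $\theta=1$ or
\[
n_T\le\frac{2j}{At}\log\big(C_p(At^2)^q\big)\le j .
\]
Hence $\Gamma_m\le C_p(m/j)^{2q}\Gamma_j$. In particular, $\Gamma_n\le C_pe^{n/(2j)}\Gamma_j$ for every $n\le k$. Applying the lemma again, now with $\theta=1/j$, gives
\begin{equation}\label{eq:gamma}
\Gamma_m\le C_p(m/j)^q\,\Gamma_j .
\end{equation}
With $j=1$ and Lemma~\ref{lem:basic}(ii), this yields
\begin{equation}\label{eq:Dp}
\Delta_m\le C_pm^qD_p .
\end{equation}
Since $D_p\le C_p\Delta_{p+1}$, the theorem follows for $p+1\le j\le2p+1$.

For $j\ge2p+2$, put $m=j-p-1\ge j/2$. By~\eqref{eq:gamma}, it suffices to show that $\Gamma_m\le C_p\Delta_j$. Take $S$, its heads, and $T_0=\{h_0\le0,\dots,h_p\le0\}$ as in the definition of $\Gamma_m$. Give the heads $Mh_0,\dots,Mh_p$ to $p+1$ domains outside $S$, and let $M\to\infty$. The indicators of the old cells converge a.e.\ to those of $V_i\cap T_0$. The new cells converge in the same sense to $\{h_r>0,\ h_r>h_{r'}\text{ for all }r'\ne r\}$, each an intersection of $p+1$ halfspaces. Lemma~\ref{lem:basic} gives
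\[
\Gamma_m\le\Delta_j+(p+1)D_{p+1}\le C_p\Delta_j ,
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:free}(a)}

Since $\Delta_k\le\Delta_\infty$, we may assume that $j>\sqrt k$. Fix heads for all $k$ domains. For $x\in\{0,\dots,k-1\}$ and a.e.\ $z$, let $\pi_x(z)$ be the index of the head that is exceeded at $z$ by exactly $x$ others. Put
\[
a_x=\int\rho_{\pi_x(z)}(z)\,dz-1 .
\]
Then $a_0=\adv([k],\ell)$ and $a_x\le\Delta_\infty$. The sum of the $N$ population densities, listed with repetition if necessary, is at most $\min_i\rho_i+(N-1)\max_i\rho_i$. Integrating gives $a_x\ge-(N-1)\Delta_\infty$. Hence $\|a\|_\infty\le(N-1)\Delta_\infty$.

If we keep a uniformly random set of $s$ heads, then $\pi_x(z)$ wins at $z$ with probability $\binom{k-1-x}{s-1}/\binom ks$. By Lemma~\ref{lem:basic}(i),
\[
\Big|\sum_x\binom{k-1-x}{s-1}a_x\Big|\le s\binom ks\Delta_j\qquad(1\le s\le j).
\]
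Let $f$ be a polynomial of degree less than $j$ with $|f|\le1$ on $\{0,\dots,k-1\}$. Newton's formula writes $f(x)=\sum_{s=1}^jc_s\binom{k-1-x}{s-1}$ with $|c_s|\le2^{s-1}$. Therefore
\begin{equation}\label{eq:poly}
\Big|\sum_xf(x)a_x\Big|\le\sum_{s=1}^j\frac{2^{s-1}k^s}{(s-1)!}\Delta_j\le8k^j\Delta_j .
\end{equation}

We choose $f$ close to the indicator $\delta_0$ of $x=0$. All norms below are taken on $\{0,\dots,k-1\}$ with counting measure. Let $n=\lceil\sqrt k\rceil$, let $\mathrm{Ch}_n$ be the Chebyshev polynomial of the first kind, and set
\[
g(x)=\frac{k\,(1-\mathrm{Ch}_n(1-2x/k))}{2n^2x}.
\]
This polynomial has degree $n-1$, with $g(0)=1$ and $0\le g(x)\le1/x$ for $1\le x\le k$. Thus $\|g\|_2\le2$.

Let $m=j-n+1>j-\sqrt k$, and let $f_0$ be the orthogonal projection of $\delta_0$ onto the polynomials of degree less than $m$. The orthonormal polynomials $u_r$ on $\{0,\dots,k-1\}$ satisfy \cite[Section 2.8]{szego}
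\[
u_r(0)^2=\frac{2r+1}k\prod_{i=1}^r\frac{k-i}{k+i}=\Theta_r-\Theta_{r+1},
\qquad\text{where }\Theta_r=\prod_{i=1}^r\frac{k-i}{k+i-1}.
\]
So $\|\delta_0-f_0\|_2^2=\Theta_m$. Applying $(1-y)/(1+y)\le e^{-2y}$ with $y=(2i-1)/(2k-1)$ shows that $\Theta_m\le e^{-m^2/k}$. The polynomial $f=gf_0$ has degree less than $j$, and $\|f\|_\infty\le\|f_0\|_2\le1$. By Cauchy--Schwarz,
\[
\Big|a_0-\sum_xf(x)a_x\Big|\le\|\delta_0-f_0\|_2\|g\|_2\|a\|_\infty\le2(N-1)\Delta_\infty e^{-m^2/(2k)}.
\]
Combining this with~\eqref{eq:poly} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:bounded}(a)}\label{sec:pfbounded}

For nonzero reals $x_1,x_2,x_3$ with all sums $x_1\pm x_2\pm x_3$ nonzero,
\begin{equation}\label{eq:three}
\sum_{s,s'=\pm1}ss'\sgn(x_1+sx_2+s'x_3)=-2\sgn(x_1x_2x_3)\,1\{|x_1|,|x_2|,|x_3|\text{ are sides of a triangle}\}.
\end{equation}
Both sides are odd in each variable, so it suffices to check positive values. If one variable exceeds the sum of the others, the four terms cancel. Otherwise they are $1,-1,-1,-1$.

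Let $\mathcal A$ be the set of $(u,v)$ such that $1,e^u,e^v$ are sides of a triangle. Its section at $u\ne0$ has length
\[
\log\frac{1+e^u}{|1-e^u|}=2\sum_{n\ge1\text{ odd}}\frac{e^{-n|u|}}n .
\]
Thus $\mathcal A$ has area $\pi^2/2$. By symmetry in $u$ and $v$, at most a fraction $2e^{-t}$ of this area lies outside $[-t,t]^2$. Define
\[
G_M(x_1,x_2,x_3)=-\frac1{\pi^2}\int_{[-M,M]^2}\sum_{s,s'=\pm1}ss'\sgn(x_1+se^ux_2+s'e^vx_3)\,du\,dv .
\]
By~\eqref{eq:three}, $G_M=\vartheta\sgn(x_1x_2x_3)$, where $\vartheta\in[0,1]$ is the fraction of $\mathcal A$ in the translate of $[-M,M]^2$ by $(\log|x_2/x_1|,\log|x_3/x_1|)$. If every $|x_r|$ lies in $[e^{-M/2},1]$, then $\vartheta\ge1-2e^{-M/2}$.

Put $R=B(\eps)$ and $\Lambda=B_\rho(2R)^p$, and note that $\Lambda\ge1-\eps\ge1/2$. Set $\delta=\eps/(3\Lambda)\le1/3$ and $M=2\log(1/\delta)>2$. Scale any nonzero affine $h(z)=w^\top z+b$ so that $R\|w\|_2+|b|=1$. Then $|h|\le1$ on the ball of radius $R$. If $|h|\le\delta$ somewhere in this ball, then $|b|\le R\|w\|_2+\delta$, so $\|w\|_2\ge1/(3R)$. The part of the ball where $|h|\le\delta$ therefore has volume at most $3\delta(2R)^p$. For any three functions scaled in this way and any domain $a$,
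\[
\int\big|\sgn(h_1h_2h_3)-G_M(h_1,h_2,h_3)\big|\,dP_a\le\eps+9\Lambda\delta+2\delta\le\tfrac{16}3\eps .
\]

In a product of $m+2$ signs, with $m\ge1$, replace the first three by $G_M$. The result is an integral of products of $m$ signs, with total absolute weight $16M^2/\pi^2\le2M^2$. Hence $D_{m+2}\le2M^2D_m+11\eps$. Since $M>2$, this implies
\[
D_{m+2}+2\eps\le2M^2(D_m+2\eps).
\]
Start from $D_{j-1}\le C_p\eps$ and iterate $\alpha/2$ times. As $j-1+\alpha\ge d$, we obtain $D_d\le C_p\eps M^\alpha$. Finally, $\Delta_k\le C_pk^qD_d$, by~\eqref{eq:Dp} if $d=p$ and by Lemma~\ref{lem:basic}(iii) if $d=k-1$.\qed

\subsection{Proof of Lemma~\ref{lem:parity}}

Set $U_0=0$, introduce a further uniform sign $s_0$, and let
\[
F_U(s)=\prod_{r=1}^m\sgn\Big(\sum_{i=0}^da_{ri}s_ie^{-U_i}\Big).
\]
Choose $\iota\in\{0,1\}$ with $\iota\equiv d-m\pmod2$. Let $I=[d]$ if $\iota=0$, and $I=[d]\cup\{0\}$ if $\iota=1$. Since $F_U(-s)=(-1)^mF_U(s)$, the function $F_U(s)\prod_{i\in I}s_i$ is even in $s$. Conditioning on $s_0=1$ therefore does not change its mean, and
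\[
\int H\,d\gamma_L^d=\bE\Big[F_U(s)\prod_{i\in I}s_i\Big].
\]
Given $U$, call $i$ \emph{pivotal for $r$} if flipping $s_i$ changes the $r$th factor for some $s$. The expectation over $s$ vanishes unless every $i\in I$ is pivotal for some $r$. It suffices to bound the probability of this event.

\paragraph{Small terms are rarely pivotal.}
Write $X_{ri}=|a_{ri}|e^{-U_i}$, and divide $[0,L]^d$ into unit cubes. On a cube $Q$, let $\bar X_{ri}$ be the maximum of $X_{ri}$, which is attained at the lowest corner. Put $\bar X_r=\max_l\bar X_{rl}$ and $g_{ri}(Q)=\log(\bar X_r/\bar X_{ri})$. We claim that
\begin{equation}\label{eq:pivot}
\bP(i\text{ is pivotal for }r\mid U\in Q)\le C_de^{-g_{ri}(Q)} .
\end{equation}
We may assume that $a_{ri}\ne0$ and $g=g_{ri}(Q)\ge2$. Pivotality requires
\begin{equation}\label{eq:cancel}
\Big|\sum_{l\ne i}\pm X_{rl}\Big|\le X_{ri}\le e^{-g}\bar X_r
\end{equation}
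for some choice of signs. The largest term in the sum is at least $\bar X_r/e$, so the remaining terms total at least $(e^{-1}-e^{-2})\bar X_r\ge\bar X_r/5$. Thus two of the terms are at least $\bar X_r/(5d)$, and one of them has index $l\ne0$. Fix $l$, the signs, and all coordinates of $U$ except $U_l$. Then~\eqref{eq:cancel} and $X_{rl}\ge\bar X_r/(5d)$ confine $U_l$ to an interval of length at most $10de^{-g}$. A union bound over $l$ and the signs proves~\eqref{eq:pivot}.

Under the hypothesis of (ii), $e^{-g_{ri}(Q)}\le\delta$ for every $r$ and $Q$. This proves (ii).

\paragraph{Few cubes have small gaps.}
Fix a map $r:I\to[m]$, and let $G(Q)=\max_{i\in I}g_{r(i),i}(Q)$. Suppose that $G(Q)\le g$. Whenever $r(i)=r(i')$, the logarithms of $\bar X_{r(i),i}$ and $\bar X_{r(i),i'}$ differ by at most $g$. So, within a fiber of $r$, one coordinate of the lowest corner leaves at most $2g+1$ choices for each of the others. There are at most $m$ nonempty fibers. If $\iota=1$, one of them contains the fixed coordinate $U_0=0$. Consequently at most $(2g+1)^dL^{m-\iota}$ cubes have $G(Q)\le g$.

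By~\eqref{eq:pivot}, the probability that each $i\in I$ is pivotal for $r(i)$ is at most
\[
C_dL^{-d}\sum_{g=1}^\infty(2g+1)^dL^{m-\iota}e^{-(g-1)}\le C_dL^{-(d-m+\iota)} .
\]
Sum over the maps $r$ and note that $d-m+\iota=2\lceil(d-m)/2\rceil$. This proves (i).\qed

\subsection{Proof of Lemma~\ref{lem:many}}

\paragraph{The vertices.}
Split $\{1,\dots,k\}$ if $p$ is odd, or $\{2,\dots,k\}$ if $p$ is even, into disjoint pairs of consecutive integers, discarding at most one element. There are $n\ge\max\{q,k/4\}$ pairs. Let $\Sigma$ consist of all unions of $q$ pairs, with the element $1$ adjoined when $p$ is even. Every $\sigma\in\Sigma$ has $p+1$ elements, and
\[
W:=|\Sigma|=\binom nq\ge\Big(\frac k{4q}\Big)^q .
\]
Use the heads~\eqref{eq:heads}. By the Vandermonde determinant, the heads indexed by $\sigma$ agree at exactly one point $v_\sigma$. If $\beta=0$, then
\[
\ell_i(v_\sigma)=\text{const}-\prod_{i'\in\sigma}(i-i'),
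\]
and the product is positive for all $i\in[k]\setminus\sigma$. So exactly the heads in $\sigma$ are maximal at $v_\sigma$. This remains true for small $\beta$. In particular, the points $v_\sigma$ are distinct.

For $\tau\subseteq[k]$, let $E_\tau$ be the affine space on which the heads in $\tau$ agree, with $E_\emptyset=\bR^p$. A \emph{sunflower} with core $\tau$ will mean $p+1$ distinct members of $\Sigma$ whose pairwise intersections all equal $\tau$. We choose $\beta$ so that
\begin{equation}\label{eq:span}
\text{the points $v_\sigma$ of every sunflower with core $\tau$ affinely span $E_\tau$.}
\end{equation}
To see that this is possible, draw $\beta$ uniformly from a small cube. Fix a sunflower and condition on $(\beta_i)_{i\in\tau}$. Each of its points $v_\sigma$ is an affine function of $(\beta_i)_{i\in\sigma\setminus\tau}$. This function is onto $E_\tau$, since suitable offsets make all heads in $\sigma$ agree at any prescribed point of $E_\tau$. The $p+1$ points are thus independent and have densities on $E_\tau$, so they span it almost surely. There are finitely many sunflowers, so~\eqref{eq:span} holds almost surely.

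Fix such a $\beta$, and change coordinates affinely so that every $v_\sigma$ lies in $(0,1)^p$. From now on, $K$ denotes constants that depend on this configuration but not on $L$ or on the functions $h_r$.

\paragraph{The measure.}
For each $\sigma$, choose an even index $o\in\sigma$ and introduce the local coordinates
\[
t_i=e^{2L}(\ell_o-\ell_i),\qquad i\in\sigma\setminus\{o\}.
\]
Let $\gamma_\sigma$ be the measure that equals $\gamma_L^p$ in these coordinates, and put $\gamma=\sum_\sigma\gamma_\sigma$. The box $Y_\sigma=\{\max_i|t_i|\le1\}$ is centered at $v_\sigma$ and has diameter at most $Ke^{-2L}$. For large $L$ these boxes are disjoint subsets of $(0,1)^p$, and only heads in $\sigma$ win on $Y_\sigma$. Hence $\gamma$ has total mass $0$ and total variation $W$. Its density is at most $e^{pL}\cdot Ke^{2pL}$ in absolute value.

\paragraph{Proof of (i).}
On $Y_\sigma$, the winner is $o$ if all $t_i$ are positive. Otherwise it is the index of the most negative $t_i$. Condition on the magnitudes $|t_i|$, and let $i^*$ index the smallest. Flipping the sign of $t_{i^*}$ changes the winner only when all other coordinates are positive, in which case it exchanges $o$ and $i^*$. The conditional mean of $(-1)^{\text{winner}}\prod_i\sgn t_i$ is therefore $2^{-p}(1-(-1)^{i^*})$. The index $i^*$ is uniform on $\sigma\setminus\{o\}$, which contains an odd number. Hence $\sum_i(-1)^i\gamma_\sigma(V_i)\ge2^{1-p}/p$. Summing over $\sigma$ proves (i).

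\paragraph{Proof of (ii).}
Scale each nonconstant $h_r$ to have a gradient of length one, and put $H=\prod_r\sgn h_r$. Let $J(\sigma)$ be the set of $r$ such that $h_r$ vanishes somewhere on $Y_\sigma$. The other factors of $H$ are constant on $Y_\sigma$. For $r\in J(\sigma)$, we have $|h_r(v_\sigma)|\le Ke^{-2L}$.

Call $\sigma$ \emph{exceptional} if it belongs to no sunflower on which $J$ is constant. The Erd\H{o}s--Rado lemma~\cite{er} says that any family of more than $(p+1)!\,p^{p+1}$ sets of size $p+1$ contains $p+1$ sets with equal pairwise intersections. Since $J$ takes at most $2^p$ values, there are at most $C_p$ exceptional sets. By Lemma~\ref{lem:parity}(i), they contribute at most $C_pL^{-2\lceil(p-m)/2\rceil}$ to $|\int H\,d\gamma|$.

Now let $\sigma$ belong to a sunflower with core $\tau$ on which $J$ is constant. If $J(\sigma)$ is empty, then $\int H\,d\gamma_\sigma=0$. Otherwise, for each $r\in J(\sigma)$, we have $|h_r|\le Ke^{-2L}$ at all points of the sunflower. By~\eqref{eq:span}, the slope of $h_r$ along $E_\tau$ is at most $Ke^{-2L}$.

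The set $\sigma\setminus\tau$ is a nonempty union of pairs, so it contains some $i\ne o$. The $t_i$-axis is $E_{\sigma\setminus\{i\}}$, which lies in $E_\tau$. In the local coordinates, the coefficient of $t_i$ in every $h_r$ with $r\in J(\sigma)$ thus has magnitude at most $Ke^{-4L}$. Since the gradient has length one, the largest coefficient has magnitude at least $e^{-2L}/K$. Applying Lemma~\ref{lem:parity}(ii) to these factors gives $|\int H\,d\gamma_\sigma|\le Ke^{-L}$.

The nonexceptional sets therefore contribute at most $WKe^{-L}$ in total. For large $L$ this is smaller than $L^{-2\lceil(p-m)/2\rceil}$, which proves (ii).\qed

\subsection{Proofs of the lower bounds}

Appending independent uniform coordinates to every $P_i$ leaves each $\Delta_j$ unchanged. Indeed, a discriminator may ignore the new coordinates, and conditioning on them leaves a discriminator in the original ones.

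\begin{proof}[Proof of Theorem~\ref{thm:growth}(b)]
Take $\gamma$ from Lemma~\ref{lem:many} and set $P_\pm=(|\gamma|\pm\gamma)/W$. Let the even domains have law $P_+$ and the odd domains law $P_-$. Part (i) of the lemma gives $\Delta_k\ge c_p$, so Theorem~\ref{thm:growth}(a) gives $\Delta_j\ge c_p(j/k)^q$. Part (ii) with $m=p$ gives $D_p\le C_p/W\le C_pk^{-q}$. By~\eqref{eq:Dp}, $\Delta_j\le C_p(j/k)^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
It suffices to work in dimension $d=k-1$. The function $w$ in~\eqref{eq:w} has $\bE|w|=1$ by orthogonality. It is a linear combination of characters $\chi_I$ with $|I|\ge d-(d-j)=j$, so $\bE w=0$. Thus $P_\pm$ are mutually singular probability measures, and $\Delta_\infty=1$.

For each character $\chi_I$ in this combination, condition on the coordinates outside $I$ and apply Lemma~\ref{lem:parity}(i) in dimension $|I|$ with $m=j-1$. This gives $D_{j-1}\le C_kL^{-2}$. Hence $\Delta_j\le\eps$ for large $L$.

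Give one copy of $P_+$ the head $0$, and give $d$ copies of $P_-$ the heads $-t_1,\dots,-t_d$. The advantage is
\[
(P_+-P_-)\big((0,\infty)^d\big)=2^{1-d}w(1,\dots,1)=2^{1-d}|\mathcal I|=\bP(|s_1+\dots+s_d|\ge j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(b)]
Apply Lemma~\ref{lem:many} in dimension $d$, with $L=\lfloor\log(1/\eps)/(4d)\rfloor$. Let $P_\pm=\mathrm{Unif}([0,1]^d)\pm\kappa\gamma$, and assign these laws to the even and odd domains respectively. Provided that both are probability measures, Lemmas~\ref{lem:many} and~\ref{lem:basic} give
\[
\Delta_j\le A\kappa L^{-\alpha},\qquad\Delta_k\ge c_p\kappa k^{\lceil d/2\rceil},
\]
where $A$ depends only on $p$. Choose $\kappa=\eps L^\alpha/A$. The density of $\kappa\gamma$ is then at most $K\eps^{1/4}L^\alpha$ in absolute value, which is below $1/2$ for small $\eps$. So $P_\pm$ are probability measures with densities in $[1/2,3/2]$, and
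\[
\Delta_j\le\eps,\qquad\Delta_k\ge c_pk^{\lceil d/2\rceil}\eps\log^\alpha(1/\eps).
\]
If $d=p$, this is the claim. If $d<p$, then $k\le p$, so the powers of $k$ are absorbed into $c_p$, and we append $p-d$ uniform coordinates.
\end{proof}

\end{document}
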